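# On the value of a hierarchy in linear classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A class hierarchy is believed to improve classification, and a deep one more than a shallow one. The evidence has mainly been experiments and comparisons between upper bounds. In this article, we determine the size of the improvement for linear classifiers. Let the input be uniform on any convex body in $\mathbb R^p$, and let the hierarchy have $D$ levels with evenly spread class prevalences. With $n$ observations and bounded label noise, the minimax error of flat classification is of order $p/n$. The hierarchy divides it by
$$G=\max\Big\{1,\ \min\big(D,\ \sqrt p,\ (Dp^{3/2}/n)^{1/2}\big)\Big\}.$$
The upper and lower bounds match without logarithmic factors, and their constants do not depend on the body. For separable data, the hierarchical support vector machine attains the optimal rate without tuning. On an ellipsoid, we also find the sample complexity of every node of an arbitrary directed acyclic graph, with no assumption on the spacing of the prevalences.

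*Key words:* Convex body, Directed acyclic graph, Metric entropy, Minimax rate, Nested halfspaces, Structured learning

## 1 Introduction

Gene functions and document topics are organized in hierarchies, in which each member of a class also belongs to the classes above it. One may ignore this and train a separate classifier for every class, which is called flat classification. Alternatively, one may train the classifiers jointly under the constraints of the hierarchy. The basic statistical question is how much accuracy joint training can gain, and which features of the hierarchy determine the gain.

Many joint methods are available, among them those of Cai and Hofmann (2004) and Cesa-Bianchi, Gentile and Zaniboni (2006). Wang, Shen and Pan (2009) require the decision function of a parent to dominate that of its child on the input domain. They argue that the gain grows with the depth, particularly when the depth grows with $n$. They also note that their constraints force parallel hyperplanes on the whole space, but not on a bounded domain. Their comparison with flat classification is between two upper bounds. So are the comparisons in Wang, Shen and Pan (2011), Babbar et al. (2013) and Fan et al. (2020). Such comparisons cannot show that a flat method must do worse. Rawal and Vishwanath (2026) obtain minimax results for a different question, the choice of a representation for tree-structured data. To our knowledge, the minimax gain due to the constraints has not been determined.

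This article determines the gain for linear classifiers on an arbitrary convex body. Theorem 1 shows that it is the factor $G$ displayed in the abstract, which has three consequences.

- In a fixed dimension, no depth improves the order of the error.
- In a high dimension, a hierarchy of growing depth improves the order exactly when $n\ll Dp^{3/2}$.
- A sufficiently deep hierarchy lowers the error from $p/n$ to $\sqrt p/n$, and further depth gains nothing.

Theorem 2 shows that, for separable data, the classifier of Wang, Shen and Pan (2009) with exact constraints is optimal in all these regimes. Theorem 3 treats arbitrary hierarchies on an ellipsoid, node by node.

The factor $\sqrt p$ comes from geometry. Two hyperplanes that do not cross inside the domain can differ in slope only by a multiple of a vector in its polar body. Related descriptions of non-crossing hyperplanes appear in quantile regression (Yang and Tokdar, 2017), and non-crossing constraints are also used in ordinal classification (Qiao, 2015). For standardized inputs, the polar body has effective radius $p^{-1/2}$ whatever the domain. This fact rests on the solution of the slicing problem (Klartag and Lehec, 2025) and on its refinements by Paouris and Pathak (2026) and Brazitikos (2026). Heuristically, $L$ successive classes then share a direction up to an error $L/(D\sqrt p)$, and pooling them estimates it with error $p/(nL)$. Classes closer together than this error carry the same information, so $L$ cannot usefully exceed $\sqrt p$. Balancing the two errors gives $L\asymp G$.

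This article has five sections. Section 2 sets up the problem, and Section 3 describes the classifiers. Section 4 states the theorems and gives examples. Section 5 is a discussion, and the proofs are in the Appendices.

## 2 Hierarchical classification

The input $X$ is uniform on a convex body $\Omega\subset\mathbb R^p$, where $p\ge2$. The label is $Y\in\{-1,1\}^K$, and the training sample consists of $n$ independent copies $(X_i,Y_i)$. The classes $1,\dots,K$ are the nodes of a directed acyclic graph (DAG), and $par(j)$ is the set of parents of $j$. No artificial root is included.

### 2.1 Hierarchical structure

Let $\operatorname{sign}t=1$ for $t>0$ and $-1$ otherwise. A family $\mathbf f=(f_1,\dots,f_K)$ of affine functions is *nested* if
$$\operatorname{sign}f_k(x)\ge\operatorname{sign}f_j(x)\quad\text{for all }k\in par(j),\ x\in\Omega.\tag{1}$$
This is implied by the linear constraints
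$$f_k(x)\ge f_j(x)\quad\text{for all }k\in par(j),\ x\in\Omega.\tag{2}$$
We assume that, for some nested $\mathbf f^*$ and some $\nu<1/2$,
$$P\big(Y_{(j)}\ne\operatorname{sign}f_j^*(X)\mid X\big)\le\nu,\qquad j=1,\dots,K.\tag{3}$$
The noise may vary with $X$ and may be arbitrarily dependent across nodes. The case $\nu=0$ is called separable.

### 2.2 Generalization error

Write $\pi(f)=P(f(X)>0)$ for the *prevalence* of $f$, and let
$$d(f,g)=P\big(\operatorname{sign}f(X)\ne\operatorname{sign}g(X)\big).$$
A hierarchy has *depth* $D$ if its nodes lie in $D$ levels, each edge leads from one level to the next, and some path is *complete*, that is, visits every level. Fix any probability distribution on the complete paths. Let $\omega_j$ be $1/D$ times the probability that the path visits $j$, and put
$$e(\mathbf f,\mathbf f^*)=\sum_j\omega_j\,d(f_j,f_j^*).$$
Thus all levels have the same weight. For a chain, or for levels of equal size joined by regular bipartite graphs, one can take $\omega_j=1/K$. This gives the symmetric difference loss. Under (3), the Bayesian regret of the weighted loss lies between $(1-2\nu)e$ and $e$.

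### 2.3 Minimax risks

Let $\mathcal F_\kappa$ consist of the nested families such that
$$\kappa\le\pi(f_j)\le1-\kappa,\qquad\frac{\kappa}{D}\le\pi(f_k)-\pi(f_j)\le\frac1{\kappa D}\quad\text{for }k\in par(j).\tag{4}$$
This is the spacing of the deep example in Wang, Shen and Pan (2009), with the extreme classes left out. Define
$$R=\inf_{\hat{\mathbf f}}\ \sup\ E\,e(\hat{\mathbf f},\mathbf f^*),$$
where the supremum is over $\mathbf f^*\in\mathcal F_\kappa$ and label distributions satisfying (3). The infimum is over all procedures, which may know $\Omega$ and need not be linear or nested.

A procedure is *flat* if each $\hat f_j$ is computed from the inputs and the labels of class $j$ alone. Restricting the infimum to flat procedures defines $R_{\rm flat}$.

## 3 Classification methods

### 3.1 Large margin classification

For separable data, the hard margin form of the hierarchical support vector machine (HSVM) is
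$$\min\sum_j|\nabla f_j|^2\quad\text{subject to (2) and }Y_{ij}f_j(X_i)\ge1\text{ for all }i,j.\tag{5}$$
This is a convex program, with (2) imposed on all of $\Omega$. For example, if $f_j=b_j+w_j\cdot x$ and $\Omega=[-1,1]^p$, then (2) reads $\|w_k-w_j\|_1\le b_k-b_j$.

The program is almost surely feasible if $\mathbf f^*$ satisfies (2) after its components are rescaled. For a tree such a rescaling always exists, by the proof of Lemma 2.

### 3.2 A multiscale classifier for noisy labels

With noise, each path is divided into blocks of about $G$ classes, and each block is treated in three steps.

**Step 1.** On half of the sample, run tournaments over successively finer nets of nested families. This locates the direction shared by the block.

**Step 2.** On the other half, estimate the departures from that direction, separately at each resolution.

**Step 3.** At each node, keep the finest estimate that agrees with the coarser ones.

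The tournaments follow Le Cam (1973) and Birgé (2006), and Step 3 follows Lepski (1990). Appendix C defines the steps precisely.

## 4 Statistical learning theory

Throughout, $c$ and $C$ are positive constants depending only on $\kappa$ and $\nu$. Their values may change from line to line.

### 4.1 Minimax rates on a convex body

**Theorem 1** *There is an absolute constant $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$ and $0\le\nu<1/2$. For every convex body $\Omega\subset\mathbb R^p$, every hierarchy of depth $D$ and every $n\ge Cp$,*
$$c\,\frac pn\le R_{\rm flat}\le C\,\frac pn,\qquad c\,\frac p{nG}\le R\le C\,\frac p{nG},$$
*where $G=\max\{1,\min(D,\sqrt p,(Dp^{3/2}/n)^{1/2})\}$. Both lower bounds hold already for separable data with $\mathbf f^*$ satisfying (2).*

The rate $p/n$ for one halfspace is classical (Long, 1995; Balcan and Long, 2013). The new assertion is the rate of $R$.

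**Theorem 2** *In the setting of Theorem 1, let $\nu=0$ and $\mathbf f^*\in\mathcal F_\kappa$. Any nested affine family $\hat{\mathbf f}$ that fits the training labels satisfies $E\,e(\hat{\mathbf f},\mathbf f^*)\le Cp/(nG)$. In particular, this holds for the solution of (5).*

### 4.2 Arbitrary hierarchies on an ellipsoid

Now take any DAG and any prevalences $\pi_k\in[\kappa,1-\kappa]$ that do not increase from parent to child. Give the edge $\{k,l\}$ length $|\pi_k-\pi_l|$. Let $\operatorname{dist}$ be the shortest path distance, with directions ignored. Let $N_j(\epsilon)$ be the least number of intervals of length $\epsilon$ covering
$$\{\pi_k:\operatorname{dist}(j,k)\le\sqrt p\,\epsilon\}.$$

**Theorem 3** *Let $\Omega$ be an ellipsoid, $p\ge6$ and $0<\epsilon\le c$. Consider the nested families with prevalences $(\pi_k)$, and fix a node $j$.*

*(a) If $n\ge Cp/(\epsilon N_j(\epsilon))$, there is a procedure such that, for every such $\mathbf f^*$ and every noise satisfying (3), $d(\hat f_j,f_j^*)\le C\epsilon$ with probability at least $1-1/p$.*

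*(b) If $n\le cp/(\epsilon N_j(\epsilon))$, then for every procedure there is such an $\mathbf f^*$ for which, with separable data, $d(\hat f_j,f_j^*)\ge c\epsilon$ with probability at least $1/2$.*

An isolated node has $N_j=1$. The hierarchy therefore divides the required sample size by $N_j(\epsilon)$, which never exceeds $2\sqrt p+1$.

### 4.3 Theoretical examples

**A deep hierarchy.** For $D\ge\sqrt p$, Theorem 1 gives three regimes.

| Sample size | Order of $R$ | Gain over flat classification |
|---|---|---|
| $Cp\le n\le D\sqrt p$ | $\sqrt p/n$ | $\sqrt p$ |
| $D\sqrt p\le n\le Dp^{3/2}$ | $p^{1/4}/\sqrt{nD}$ | $(Dp^{3/2}/n)^{1/2}$ |
| $n\ge Dp^{3/2}$ | $p/n$ | $1$ |

**A shorter hierarchy.** For $D<\sqrt p$, the gain equals $D$ until $n$ reaches $p^{3/2}/D$. It then follows the last two rows.

**The plane.** For $p=2$, Wang, Shen and Pan (2009) obtain a better upper bound for HSVM than for its flat counterpart once $D\gg\sqrt n$. Here $G\le\sqrt2$, so under (4) the two minimax risks have the same order at every depth.

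**A star.** On an ellipsoid, let a class of prevalence $1/2$ have $m$ children with prevalences $1/2-i/(4m)$, $i=1,\dots,m$. Its $N_j(\epsilon)$ is the same as if the children formed a chain below it. Hence width can replace depth on this domain. If the children all have the same prevalence, then $N_j\le2$ for every $m$.

## 5 Discussion

This article has determined, up to constants, the improvement that a hierarchy offers to linear classification on a convex domain. Depth helps only through its interaction with the dimension, and the gain is at most of order $\sqrt p$. For separable data, the constraints alone deliver the whole gain.

The results have limits. The upper bounds in Theorems 1 and 2 use only log-concavity of $X$ on $\Omega$, but the lower bound on $R$ uses uniformity. Very rare classes and nonlinear kernels are not covered. Finally, the procedure of Section 3.2 is not computationally efficient.

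## Appendix A: Geometry of nested halfspaces

The problem is affine invariant, so assume that $X$ has mean zero and identity covariance. For $f=b+w\cdot x$, put $\|f\|^2=Ef(X)^2=b^2+|w|^2$, with the corresponding inner product. Call $f$ *regular* if $\pi(f)\in[\kappa/2,1-\kappa/2]$.

We use the following standard facts (Lovász and Vempala, 2007; Brazitikos et al., 2014). Marginals of $X$ in one or two dimensions have log-concave densities bounded by $Ce^{-c|z|}$. One-dimensional densities are at most $1$, and at least an absolute constant on a fixed neighborhood of $0$. A halfspace whose boundary contains $0$ has probability at least $1/e$.

**Lemma 1** *Let $f,g,u$ be affine, with $f$ regular and $\|f\|=\|g\|=1$. Put $s=\operatorname{sign}f(X)$ and let $t>0$.*

*(a) $E|u|^mI(|f|\le t)\le t(Cm\|u\|)^m$ for $m\ge1$.*

*(b) $d(f,u)\le C\|f-u\|$ and $P(|f|\le t,\ \operatorname{sign}g\ne s)\ge c\min(t,\|f-g\|)$. Hence $d(f,g)\asymp\|f-g\|$.*

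*(c) If $u\perp f$ and $t\le c$, then $E(-su)_+I(|f|\le t)\ge ct\|u\|$.*

*(d) If $d(f,g)\le1-\kappa$, then $P(|f|\le t,\ |g|\le t)\le Ct^2/d(f,g)$.*

**Proof of Lemma 1:** By Chebyshev's inequality, $|\nabla f|\ge c$. Project $X$ onto a plane containing the two gradients involved, and call the projection $z$. Since $|u|\le\|u\|(1+|z|)$, integrating the density bound over a strip gives (a). A sign disagreement between $f$ and $u$ forces $|f|\le\|f-u\|(1+|z|)$, which gives the first part of (b) in the same way.

A suitable superlevel set of the planar density is convex, has mass at least $1-\kappa/4$, and lies in a disc of radius $C$. Its part on each side of the line $f=0$ has area at least $c$, and so contains a disc of radius $c$. By convexity, the set contains such a disc centered on the line. Let $y$ be the coordinate along the line, measured from that center. Then $(f,y)$ has density at least $c$ on a square $[-c',c']^2$, and at most $Ce^{-c|y|}$ everywhere.

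Write $g=\gamma f+\alpha+\beta y$. Then $|\gamma|\le C$, and $r=|\alpha|+|\beta|$ is comparable to the distance from $g$ to $\mathbb Rf$. Also $|\alpha+\beta y|\ge cr$ on a subinterval of $[-c',c']$ of length $c'/2$.

If $\gamma\le0$, then for each $y$ the signs of $f$ and $g$ disagree on one whole side of the line. If $\gamma>0$, then $\|f-g\|\le2\|g-\gamma f\|\le Cr$. In that case, for $y$ in the subinterval, the sign of $g$ is constant on $|f|\le cr$. Both cases give the second part of (b).

For (c), decompose $u$ in the same way, so that $r\asymp\|u\|$. On the strip, $(-su)_+\ge(-s(\alpha+\beta y))_+-C\|u\|t$. The expectation is therefore at least $(ct-Ct^2)\|u\|$.

For (d), $r\ge c\min(\|f-g\|,\|f+g\|)\ge c\,d(f,g)$ by (b). The event forces $|\alpha+\beta y|\le Ct$, and the integral of $e^{-c|y|}$ over such $y$ is at most $Ct/r$. ∎

A *chain* is a sequence of regular functions $f_k$ whose sets $\{f_k>0\}\cap\Omega$ increase with $k$. Define
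$$\mathcal G=\{g\text{ affine}:\ g\ge0\text{ on }\Omega,\ Eg\le1\}.$$
This set is convex and contains $0$. Its members have norm at most $C$, because every one-dimensional marginal is positive on a fixed neighborhood of $0$.

**Lemma 2** *The members of a chain can be multiplied by positive numbers so that any one prescribed member has norm $1$, and*
$$c\le\|f_k\|\le C,\qquad f_l-f_k\in C\big(\pi(f_l)-\pi(f_k)\big)\,\mathcal G\quad(k<l).\tag{6}$$
*Suppose also that successive prevalences differ by at least $\kappa A\delta$. Put $S_k=\{x\in\Omega:|f_k|\le\delta\}$ and $T_k=S_k\setminus(S_{k-1}\cup S_{k+1})$. Then the $T_k$ are disjoint and $P(S_k\setminus T_k)\le C\delta/A$.*

**Proof of Lemma 2:** Let $f,f'$ be successive members of norm $1$, with prevalence gap $a$. By Lemma 1(b), $\|f'-f\|\le Ca$. The convex set $\{(f(x),f'(x)):x\in\Omega\}$ misses the quadrant $(0,\infty)\times(-\infty,0)$. Both functions take both signs, so separation gives $\lambda>0$ with $f'-\lambda f\ge0$ on $\Omega$. Therefore
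$$(\lambda-1)f\le f'-f,\qquad(1-1/\lambda)f'\le f'-f.$$
The positive and negative parts of $f$ and $f'$ have means at least $c$. Taking positive parts and expectations yields $|\lambda-1|+|1-1/\lambda|\le Ca$. Hence $|\log\lambda|\le Ca$ and $f'-\lambda f\in Ca\,\mathcal G$. Rescale the members successively. Since the gaps sum to at most $1$, this gives (6).

The rescaled functions increase with $k$. Thus a point of $S_k\cap S_l$ with $k<l$ lies in $S_{k+1}$, which proves disjointness. The last bound follows from Lemma 1(d). ∎

Let $H(t,S)$ be the logarithm of the number of Euclidean balls of radius $t$ needed to cover $S$. We use Theorem 6.1 of Brazitikos (2026). It states that if $X$ is isotropic and log-concave in $\mathbb R^p$, $S$ is a convex body, and $a=E\sup_{y\in S}y\cdot X$, then
$$H(t,S)\le C(a/t)^2\log(e+pt^2/a^2)\quad\text{for }t\ge a/\sqrt p,$$
with $C$ absolute. The polar body $\Omega^\circ=\{y:y\cdot x\le1\text{ on }\Omega\}$ has $a\le1$. Therefore
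$$H(t,\Omega^\circ)\le Ct^{-2}\log(e+pt^2),\qquad t\ge p^{-1/2}.\tag{7}$$
This is the only recent result on which the proofs depend. For a ball (7) is immediate, and for a cube it is due to Schütt (1984).

**Lemma 3** *Let $\|f\|\le C$ and $\mathcal D=\mathcal G-\mathcal G+[-1,1]f$. For all $t>0$, both $H(t,\mathcal G)$ and $H(t,\mathcal D)$ are at most $Cp^{1/4}t^{-3/2}$.*

**Proof of Lemma 3:** For $\Omega^\circ$ and $t\ge p^{-1/2}$, this bound follows from (7). For smaller $t$, refining each ball of radius $p^{-1/2}$ adds at most $p\log(3/(t\sqrt p))$, so the bound persists. A segment of length $C$ has entropy at most $\log\lceil C/t\rceil\le Ct^{-3/2}$. If $b+w\cdot x\in\mathcal G$, then $b\in[0,1]$ and $-w\in\Omega^\circ$. Combining the covers proves the lemma. ∎

**Blocks.** Fix a large constant $A$. A constant $\Lambda\ge1$ will be chosen last, and the constants in the intermediate estimates do not depend on it. We assume that $n/p$ is large compared with $A\Lambda$.

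Let $L$ be the largest power of $2$ not exceeding $\max(1,G/2)$. Set
$$\tau=\frac{\Lambda p}{nL},\qquad h=\lceil A\tau D\rceil,\qquad\Delta=\frac hD.$$
If $L\ge2$, then $L\le D/2$, $L\le\sqrt p$ and $L^2\le Dp^{3/2}/n$. Consequently
$$Lh\le D,\qquad\Delta\ge A\tau,\qquad L\Delta\le A\tau L+L/D\le2A\sqrt p\,\tau.\tag{8}$$

A *block* consists of $L$ nodes of a complete path, spaced $h$ levels apart. On a block, $\mathbf f^*$ is a chain with successive prevalence gaps in $[\kappa\Delta,\Delta/\kappa]$. If $L=1$, a block is a single node and $\Delta$ plays no role.

For $L\ge2$, cover a complete path by segments of $Lh$ levels, shifting the last one back to fit. Split each segment into $h$ blocks. Every node then lies in one or two blocks. Since $L\asymp G$, the upper bounds reduce to showing that the expected average error on a block is at most $C\tau$.

## Appendix B: Proof of Theorem 2

Write $f_k=f_k^*$ on a block. We first prove the following claim.

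*Outside an event of probability $1/p$, every nested affine family $(g_k)$ that fits the data satisfies $L^{-1}\sum_kd(g_k,f_k)\le C\tau$.*

Step 2 below is in the spirit of the small-ball method of Mendelson (2015).

**Step 1: the errors vary slowly.** By the Vapnik–Chervonenkis bound (Blumer et al., 1989), outside probability $Le^{-cn}$ all the distances $d(g_k,f_k)$ are below a prescribed small constant. Then $(g_k)$ is a chain. Rescale both chains by Lemma 2, and write
$$g_k=\lambda_kf_k+u_k,\qquad u_k\perp f_k.$$
By Lemma 1(b), $c\le\lambda_k\le C$ and $d(g_k,f_k)\le C\|u_k\|$.

Put $\gamma_{kl}=|l-k|\Delta+\|u_k\|+\|u_l\|$. In either chain, the prevalences at $k<l$ differ by at most $C\gamma_{kl}$. Thus $g_l-g_k$ and $f_l-f_k$ lie in $C\gamma_{kl}\mathcal G$, and so $|\lambda_l-\lambda_k|\le C\gamma_{kl}$. Moreover, $f_k\in f_1+C\mathcal G$. With $\mathcal D=\mathcal G-\mathcal G+[-1,1]f_1$, which is nonrandom, we obtain
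$$u_l-u_k=(g_l-g_k)-\lambda_l(f_l-f_k)-(\lambda_l-\lambda_k)f_k\in C\gamma_{kl}\mathcal D.\tag{9}$$

**Step 2: reduction to an empirical process.** Take the sets $T_k$ of Lemma 2 for $(f_k)$, with $\delta=\tau$. Let $s_k=\operatorname{sign}f_k$ and
$$\phi_u=\sum_k(-s_ku_k)_+\,I_{T_k}.$$
By Lemma 1(a), (c) and the Cauchy–Schwarz inequality, for large $A$,
$$P\phi_u\ge(c-CA^{-1/2})\,\tau\sum_k\|u_k\|\ge c_1\tau\sum_k\|u_k\|.$$
At a sample point in $T_k$ we have $s_kg_k\ge0$, so $-s_ku_k\le\lambda_k|f_k|\le C\tau$. By the Chernoff bound, $P_n(\bigcup T_k)\le CL\tau$ outside probability $e^{-c\Lambda p}$. Hence $P_n\phi_u\le C_1L\tau^2$, where we may take $C_1\ge c_1$.

Put $\rho=2C_1\tau/c_1$. Let $\mathcal U$ be the set of all sequences $u$ with $u_k\perp f_k$, with $L^{-1}\sum\|u_k\|=\rho$, and with $u_l-u_k\in C\gamma_{kl}\mathcal D$ as in (9).

Suppose that the actual errors have average norm at least $\rho$. Multiplying them by a number in $(0,1]$ gives a member of $\mathcal U$ that still satisfies $P_n\phi_u\le C_1L\tau^2$. It follows that
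$$Z:=\sup_{u\in\mathcal U}|(P-P_n)\phi_u|\ge c_1\tau L\rho/2.\tag{10}$$
Put $N=n\tau L=\Lambda p$ and $q=4+\log p$. We show that
$$n\|Z\|_{L_q}\le C\rho\sqrt{Np}.\tag{11}$$
Then (10) has probability at most $(C/\sqrt\Lambda)^q\le e^{-q}$ for large $\Lambda$, and the claim follows.

**Step 3: dyadic decomposition.** Let $\sigma_i$ be independent random signs. For an interval $I$ of indices, put
$$\xi_I=\sum_i\sigma_i\,I\Big(X_i\in\bigcup_{k\in I}T_k\Big)\,(1,X_i)\in\mathbb R^{p+1}.$$
The $T_k$ are disjoint. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
$$n\|Z\|_{L_q}\le4\Big\|\sup_{\mathcal U}\Big|\sum_k\langle\xi_{\{k\}},u_k\rangle\Big|\Big\|_{L_q}.$$

Generation $s$ consists of the $2^s$ dyadic intervals of length $L2^{-s}$. Let $I_0$ be the whole block, and $I'$ the parent interval of $I$. Write $\bar u_I$ and $m_I$ for the averages of $u_k$ and $\|u_k\|$ over $I$. Then
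$$\sum_k\langle\xi_{\{k\}},u_k\rangle=\langle\xi_{I_0},\bar u_{I_0}\rangle+\sum_{s\ge1}\sum_I\langle\xi_I,\bar u_I-\bar u_{I'}\rangle.$$
Averaging (9), and using (8) and $2^s\le\sqrt p$, we get
$$\bar u_I-\bar u_{I'}\in C\Big(1+\frac{m_I+m_{I'}}\rho\Big)\rho\,\mathcal K_s,\qquad\mathcal K_s=\{a\in2^{-s}\sqrt p\,\mathcal D:\|a\|\le1\}.$$
The factors in parentheses sum to $3\cdot2^s$ over generation $s$.

Let $W_I=\sup_{a\in\mathcal K_s}\langle\xi_I,a\rangle$. Since $L^{1/q}\le e$, a maximum over one generation costs only a factor $e$ in $L_q$. Therefore
$$n\|Z\|_{L_q}\le C\rho\Big(\big\||\xi_{I_0}|\big\|_{L_q}+\sum_{s\ge1}2^s\max_I\|W_I\|_{L_q}\Big).\tag{12}$$

**Step 4: chaining.** Let $I$ be in generation $s\ge0$, and put $N_s=N2^{-s}$, so that $N_s\ge\sqrt p$. Lemma 1(a) and Bernstein's inequality give
$$\|\langle\xi_I,a\rangle\|_{L_m}\le C\|a\|\big(\sqrt{N_sm}+m\big),\qquad m\ge1.\tag{13}$$
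We also use an inequality of Giné, Latała and Zinn (2000, Proposition 3.1). For a sum $\xi$ of independent centered vectors $\zeta_i$, it states that
$$\big\||\xi|\big\|_{L_q}\le C\Big(E|\xi|+\sqrt q\,\sup_{\|a\|\le1}\|\langle\xi,a\rangle\|_{L_2}+q\big\|\max_i|\zeta_i|\big\|_{L_q}\Big).$$
For $\xi_I$, Lemma 1(a) bounds the three terms by constant multiples of $\sqrt{N_sp}$, $\sqrt{N_sq}$ and $q^2N_s^{1/q}\sqrt p$. Since $q\ge4$ and $q^2\le CN_s^{1/4}$,
$$\big\||\xi_I|\big\|_{L_q}\le C\sqrt{N_sp}.\tag{14}$$

By Lemma 3, $\mathcal K_s$ has entropy at most $H_t=Cp(2^st)^{-3/2}$ at radius $t$. For $t\le1$ we have $H_t\ge Cp^{1/4}\ge q$. Chain over the dyadic radii from $1$ down to $t_s\asymp2^{-2s/3}$. Bound the links at radius $t$ by (13) with $m\asymp H_t$, and bound the remainder by (14). This gives
$$\begin{aligned}\|W_I\|_{L_q}&\le C\sum_{t_s\le t\le1}t\big(\sqrt{N_sH_t}+H_t\big)+Ct_s\sqrt{N_sp}\\&\le C\big(2^{-5s/4}\sqrt{Np}+2^{-7s/6}p+2^{-7s/6}\sqrt{Np}\big).\end{aligned}$$
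Since $N\ge p$, the series in (12) is at most $C\sqrt{Np}$. This proves (11) and the claim.

**Step 5: the exceptional event.** The claim also applies to a single node, with $L=1$ and $\tau=\Lambda p/n$. Let $E_k$ be the largest error of a halfspace that fits the labels of node $k$. Applying the claim to $m$ disjoint subsamples gives
$$P(E_k>Cmp/n)\le2^{-m}.$$
When the subsamples are too small for the claim, this is trivial because $E_k\le1$. Thus $\|E_k\|_{L_2}\le Cp/n$.

By the Cauchy–Schwarz inequality, the exceptional event of a block contributes at most $C\sqrt p/n\le C\tau$ to its expected average error. Averaging over blocks and paths proves Theorem 2. ∎

## Appendix C: Upper bounds with noise

Let $J$ be a set of nodes carrying numbers $z_k$. Let $\mathcal C$ be a class of families on $J$ that are chains in the order of the $z_k$ and satisfy $|\pi(f_k)-\pi(f_l)|\ge\kappa|z_k-z_l|$. Write $d_\infty(\mathbf f,\mathbf g)=\max_{k\in J}d(f_k,g_k)$. Assume that some member of $\mathcal C$ is within $\eta\tau$ of $\mathbf f^*$ in $d_\infty$, where $\eta$ is a small constant. In Lemmas 4 and 5, $\tau>0$ is arbitrary.

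For $\delta\ge\tau$, fix a maximal set $J_\delta\subset J$ whose numbers $z_k$ are at least $A\delta$ apart, and put $M(\delta)=\delta|J_\delta|$. Maximality gives $|J_\tau|\le(3\delta/\tau)|J_\delta|$, so
$$M(\delta)\ge\max\big(\delta,M(\tau)/3\big).\tag{15}$$

**Tournaments.** For $\mathbf f,\mathbf g\in\mathcal C$, let $J(\mathbf f,\mathbf g)=\{k\in J_\delta:d(f_k,g_k)\ge\delta\}$. An observation votes if the two families classify it differently at some node of this set. It votes for the family that matches its label at the first such node. A family *beats* the other if it receives at least half of the votes. The *$\delta$-winner* of a finite set $S$ is a member $\mathbf f$ minimizing
$$r_S(\mathbf f)=\max\{|J(\mathbf f,\mathbf g)|:\mathbf g\in S\text{ beats }\mathbf f\}.$$

**Lemma 4** *Let $V\subset\mathcal C$ be a fixed finite set containing $\mathbf f^\circ$, where $d_\infty(\mathbf f^\circ,\mathbf f^*)\le2\eta\delta$. Put $B=r_V(\mathbf f^\circ)$. Then $P(B\ge m)\le|V|e^{-cn\delta m}$ for $m>0$. Whenever $\mathbf f^\circ\in S\subset V$, the $\delta$-winner of $S$ has error above $2\delta$ at no more than $B$ nodes of $J_\delta$.*

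**Proof of Lemma 4:** Suppose that $|J(\mathbf f^\circ,\mathbf g)|=m$, and let $Q$ be the probability that an observation votes. Apply Lemma 2 to $\mathbf f^\circ$ on $J_\delta$. With Lemma 1(b), this gives $Q\ge m(c\delta-C\delta/A)\ge c'\delta m$.

The probability that $\mathbf f^\circ$ and $\mathbf f^*$ differ at one of these $m$ nodes is at most $2\eta\delta m$. By (3), the expected lead of $\mathbf f^\circ$ per observation is therefore at least
$$(1-2\nu)Q-4\eta\delta m\ge(1-2\nu)Q/2,$$
if $\eta$ is small. Its second moment is $Q$. By Bernstein's inequality, $\mathbf g$ beats $\mathbf f^\circ$ with probability at most $e^{-cnQ}$. A union bound proves the first assertion.

One of the winner $\hat{\mathbf f}$ and $\mathbf f^\circ$ beats the other. Hence
$$|J(\hat{\mathbf f},\mathbf f^\circ)|\le\max\big(r_S(\hat{\mathbf f}),r_S(\mathbf f^\circ)\big)\le B.$$
At the other nodes of $J_\delta$, the error is at most $\delta+2\eta\delta\le2\delta$. ∎

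**Descent.** Call a family *$\delta$-accurate* if its error is at most $2\delta$ on at least two thirds of $J_\delta$. For each scale $\delta=2^i\tau$, fix a maximal $\eta\delta$-separated set $\mathcal N_\delta\subset\mathcal C$ for $d_\infty$. Start from any member of $\mathcal C$ at a scale $\delta\ge1$, where every family is accurate.

Given the estimate at scale $2\delta$, let $S$ consist of the members of $\mathcal N_\delta$ that are within $5\delta$ of it on at least two thirds of $J_{2\delta}$. This set is nonempty, and its $\delta$-winner is the estimate at scale $\delta$. Stop at scale $\tau$.

**Lemma 5** *Suppose that, for every $\delta\ge\tau$, each $\eta\delta$-separated subset of*
$$\{\mathbf g\in\mathcal C:\min_kd(g_k,f_k^*)\le9\delta\}\tag{16}$$
*has at most $e^{Cp}$ members. Suppose also that $nM(\tau)/p$ exceeds a large constant. Then $\delta$ is the first inaccurate scale with probability at most $e^{-cnM(\delta)}$. If $|J_\tau|\le C\sqrt p$, the final estimate is $\tau$-accurate with probability at least $1-1/p$.*

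**Proof of Lemma 5:** Let $V$ be the intersection of $\mathcal N_\delta$ with (16). It is nonrandom and contains some $\mathbf f^\circ$ within $2\eta\delta$ of $\mathbf f^*$. If the preceding estimate is $2\delta$-accurate, then $\mathbf f^\circ\in S$. Also $S\subset V$, because two subsets that each contain two thirds of $J_{2\delta}$ must meet.

By Lemma 4 and (15), scale $\delta$ is the first to fail with probability at most $\exp(Cp-cnM(\delta)/3)\le e^{-c'nM(\delta)}$. By (15), the sum of these bounds is at most $(C+\log_2|J_\tau|)e^{-cnM(\tau)}\le1/p$. ∎

**Upper bound for $R_{\rm flat}$.** Take $J=\{k\}$, let $\mathcal C$ contain all regular functions, and descend to the scale $\delta_0=\Lambda p/n$. The entropy condition follows from Lemma 1(b) and a volume comparison.

The step to scale $\delta$ moves the estimate by at most $5\delta$. A first failure at $\delta$ therefore leaves a final error $e_k\le14\delta$. Hence
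$$E\,e_kI(e_k>2\delta_0)\le\sum_{\delta=2^i\delta_0}14\delta e^{-cn\delta}\le C/n.\tag{17}$$
This proves $R_{\rm flat}\le Cp/n$, and also the bound on $R$ when $L=1$.

**Upper bound for $R$.** Let $J$ be a block with $L\ge2$, indexed by $0,\dots,L-1$, and put $z_k=k\Delta$. Let $\mathcal C$ be the class of chains with successive prevalence gaps in $[\kappa\Delta,\Delta/\kappa]$. By (8), $J_\tau=J$ and $nM(\tau)=\Lambda p$. The next lemma uses dyadic coding, in the tradition of Birman and Solomjak (1967).

**Lemma 6** *For any fixed classifiers $(\tilde f_k)$ and any $r,\delta>0$, the set $\{\mathbf g\in\mathcal C:\min_kd(g_k,\tilde f_k)\le r\}$ can be covered by at most*
$$L\,\lceil Cr/\delta\rceil^{p+1}\exp\big(Cp(\tau/\delta)^{3/2}\big)$$
*sets of $d_\infty$-diameter less than $\delta$.*

**Proof of Lemma 6:** Record a node $k_0$ attaining the minimum, and rescale by Lemma 2 with $\|g_{k_0}\|=1$. By Lemma 1(b), the possible $g_{k_0}$ form a set of diameter at most $Cr$. Recording $g_{k_0}$ to accuracy $c\delta$ thus takes at most $\lceil Cr/\delta\rceil^{p+1}$ choices.

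By the binary expansion of $k$, the difference $g_k-g_0$ is a sum of increments over dyadic intervals, at most one from each generation $s\ge1$. Generation $s$ has at most $2^s$ increments. By (6) and (8), each lies in $C2^{-s}\sqrt p\,\tau\,\mathcal G$. Record each to accuracy $c\delta2^{-s/6}$. By Lemma 3, the logarithm of the number of choices is at most
$$\sum_s2^s\,Cp^{1/4}\Big(\frac{2^{-s}\sqrt p\,\tau}{\delta2^{-s/6}}\Big)^{3/2}=Cp(\tau/\delta)^{3/2}\sum_s2^{-s/4}.$$
The record determines every $g_k=g_{k_0}+(g_k-g_0)-(g_{k_0}-g_0)$ to within a small multiple of $\delta$. Lemma 1(b) completes the proof. ∎

*Step 1.* Lemma 6 verifies the entropy condition of Lemma 5. Run the descent on the first half of the sample, obtaining $\tilde{\mathbf f}$. With probability at least $1-1/p$, the truth belongs to
$$\mathcal C'=\{\mathbf g\in\mathcal C:\min_kd(g_k,\tilde f_k)\le2\tau\}.$$

*Step 2.* Consider the scales $\delta=2^i\tau$ with $C_2\tau\le\delta<\delta_0=L\tau$, where $C_2$ is a large power of $2$. If there are none, then $L\le C_2$ and the flat estimate suffices.

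By Lemma 6, $\mathcal C'$ has an $\eta\delta$-net $V_\delta$ with
$$\log|V_\delta|\le\log L+Cp(\tau/\delta)^{3/2}\le C'p(\tau/\delta)^{3/2}.$$
Here we used $p(\tau/\delta)^{3/2}\ge p^{1/4}$. Let $\hat{\mathbf f}^\delta$ be the $\delta$-winner of $V_\delta$ on the second half of the sample. Condition on the first half. If $\mathbf f^*\in\mathcal C'$, Lemma 4 gives $EB\le Cp(\tau/\delta)^{3/2}/(n\delta)$.

Assign every node to a nearest member of $J_\delta$. The $z_k$ are equally spaced, so each member receives at most $CL/|J_\delta|$ nodes. By nestedness, the error at a node exceeds that at its assigned member by at most $2A\delta/\kappa$. With $C_3=2+2A/\kappa$, (15) gives
$$\frac1L\sum_kP\big(d(\hat f_k^\delta,f_k^*)>C_3\delta\big)\le\frac{Cp(\tau/\delta)^{3/2}}{nM(\delta)}+\frac1p\le C(\tau/\delta)^{3/2}.\tag{18}$$

*Step 3.* At node $k$, start from the flat estimate and go down the scales $\delta_0/2,\dots,C_2\tau$. Adopt $\hat f_k^\delta$ if it is within $3C_3\delta$ of the current estimate, and stop at the first refusal. The total movement is at most $3C_3\delta_0$. So if $e_k>2\delta_0$, the final error is at most $Ce_k$.

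Otherwise, let $\delta^*$ be the largest scale at which the event in (18) occurs. All larger scales are adopted, and later moves total at most $6C_3\delta^*$. The final error is then at most $8C_3\delta^*$. If there is no such scale, it is at most $C_2C_3\tau$. By (17) and (18), the expected average error on the block is at most
$$C\Big(\tau+\sum_\delta\delta(\tau/\delta)^{3/2}+\frac1n\Big)\le C\tau.$$

We now have an estimate along each complete path. Choose a member of $\mathcal F_\kappa$ that minimizes, to within $\tau$, the distance to these estimates averaged over paths and their nodes. By the triangle inequality, its risk is at most $C\tau$. ∎

**Proof of Theorem 3(a):** Here $\Omega$ is the ball of radius $\sqrt{p+2}$. A halfspace of prevalence $\pi$ is given by $w\cdot x-b(\pi)$ with $|w|=1$. Members of $\mathcal G$ have gradients of length at most $p^{-1/2}$. By Lemma 2, the unit normals at the two ends of an edge differ by at most $C|\pi_k-\pi_l|/\sqrt p$.

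Take $J=\{k:\operatorname{dist}(j,k)\le\sqrt p\,\epsilon\}$ and $z_k=\pi_k$. Let $\mathcal C$ consist of the parallel families $(w\cdot x-b(\pi_k))_{k\in J}$. The member whose normal is that of $f_j^*$ is within $C_4\epsilon$ of $\mathbf f^*$, where $C_4\ge1$. Put $\tau=C_4\epsilon/\eta$. Then $M(\tau)\ge c\epsilon N_j(\epsilon)$ and $|J_\tau|\le C\sqrt p$.

At every node, two members of $\mathcal C$ are at a distance comparable to $|w-w'|$. Hence the entropy condition of Lemma 5 holds. For the same reason, an error of at most $2\tau$ at one node implies an error of at most $C\tau$ at $j$. Lemma 5 proves the result. ∎

## Appendix D: Lower bounds

When $D$ is large, a noiseless label can reveal arbitrarily many bits. We therefore count the linear functionals that the data reveal.

Let $\mathbb B$ be the unit ball of $\mathbb R^p$. Call a distribution on $\mathbb B$ *spread* if the following holds for every subspace $E$ of dimension at most $p/2$: any measurable set that meets each translate of $E^\perp$ in diameter at most $t$ has probability at most $(Ct)^{p/6}$.

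**Lemma 7** *The uniform distribution on $\mathcal V=\{v\in\mathbb B:|v\cdot x|\le\sqrt p\text{ on }\Omega\}$ is spread. So is the uniform distribution on the unit sphere if $p\ge6$.*

**Proof of Lemma 7:** We may assume $t\le1$. Let $m=\dim E$. The product of the unit balls of $E$ and $E^\perp$ lies in $\sqrt2\,\mathbb B$. A set of the stated kind therefore has volume at most $2^{p/2}t^{p-m}\operatorname{vol}\mathbb B$. For the first assertion it suffices to show that $\operatorname{vol}\mathcal V\ge c^p\operatorname{vol}\mathbb B$.

The Gaussian maximizes entropy for a given covariance, so $\operatorname{vol}\Omega\le(2\pi e)^{p/2}$. By Rogers and Shephard (1957), $\operatorname{vol}(\Omega-\Omega)\le4^p\operatorname{vol}\Omega$. By Bourgain and Milman (1987), every symmetric convex body $S$ satisfies $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge(c/p)^p$. Hence $U=\sqrt p\,(\Omega-\Omega)^\circ$ has volume at least $c^p\operatorname{vol}\mathbb B$.

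By (7), $U$ is covered by $e^{Cp}$ unit balls. One of them meets $U$ in a set $S$ of volume at least $c^p\operatorname{vol}\mathbb B$. The set $(S-S)/2$ lies in $U\cap\mathbb B\subset\mathcal V$, which gives the required volume.

For the sphere, project onto a subspace of dimension $p-2$ containing $E$. The projected distribution is uniform on the unit ball of that subspace, and the diameter condition is preserved. The first bound now applies with exponent $p-2-m\ge p/6$. ∎

**Lemma 8** *Fix a unit vector $w$, a number $0<\epsilon\le c$ and a set $W$ of nodes. For $k\in W$, let $a_k\in[0,1]$ and $\pi(w\cdot x-b_k)\in[\kappa,1-\kappa]$. Let the labels be noiseless, with*
$$f_k^v(x)=(w+\epsilon a_kv)\cdot x-b_k(v),\qquad k\in W.$$
*Assume that $b_k(v)$ depends only on $w\cdot v$, that $|b_k(v)-b_k|\le C\epsilon$, and that all other observed labels are independent of $v$. Suppose that $N$ intervals of length $\epsilon$ cover the $b_k$, and that $n\epsilon N\le cp$.*

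*If $v$ has a spread distribution and $a_j\ge1/2$, then every estimator satisfies $d(\hat f_j,f_j^v)\ge c\epsilon$ with probability at least $1/2$.*

**Proof of Lemma 8:** Condition on any randomness of the estimator. Put
$$t_i=\min_{k\in W}|w\cdot X_i-b_k|/\epsilon,\qquad I(v)=\{i:t_i\le C+|v\cdot X_i|\}.$$
For $i\notin I(v)$, the labels in $W$ are $\operatorname{sign}(w\cdot X_i-b_k)$.

For $m\ge1$, the event $t_i\le m$ is covered by $N$ slabs of width $Cm\epsilon$. By Lemma 1(a) it has probability at most $CNm\epsilon$. By the fourth moment bound in that lemma,
$$P\big(m-1\le t_i<m,\ i\in I(v)\big)\le CN\epsilon m^{-3}.$$
Thus both $\sum_ie^{-t_i}$ and $\sum_{i\in I(v)}(1+t_i)$ have expectation at most $Cn\epsilon N$. With probability at least $3/4$, both are at most $p/4$.

Fix inputs for which the first sum is at most $p/4$. The number of sets $I$ with $\sum_{i\in I}(1+t_i)\le p/4$ is at most
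$$e^{p/4}\prod_i(1+e^{-t_i})\le e^{p/2}.$$
For such a set, let $E$ be the span of $w$ and $\{X_i:i\in I\}$. Its dimension is at most $1+\lfloor p/4\rfloor\le p/2$. On $\{v:I(v)=I\}$, the data depend only on the projection of $v$ onto $E$.

Suppose that $v,v'$ in this set have the same projection, and that the estimator has error below $c'\epsilon$ for both. By Lemma 1(b), the unit normals of $f_j^v$ and $f_j^{v'}$ differ by at most $Cc'\epsilon$. The two gradients have length at most $2$ and the same component along $w$, which is at least $1/2$. So the gradients also differ by at most $Cc'\epsilon$, and $|v-v'|\le Cc'$.

Since the distribution is spread, the error is below $c'\epsilon$ with probability at most $1/4+e^{p/2}(Cc')^{p/6}$. This is at most $1/2$ for small $c'$. ∎

**Lower bounds in Theorem 1.** Choose a small absolute $c_0$ such that all one-dimensional marginal densities are at least $c_0$ on $[-2c_0,2c_0]$. Give every node of level $\ell$ the function
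$$f_\ell(x)=(w+\theta_\ell)\cdot x-c_0\ell/D,$$
where
$$|\theta_\ell|\le1/2,\qquad|(\theta_{\ell+1}-\theta_\ell)\cdot x|\le c_0/(2D)\ \text{ on }\Omega.\tag{19}$$
Then $f_\ell-f_{\ell+1}$ lies between $c_0/(2D)$ and $3c_0/(2D)$ on $\Omega$, so (2) holds. The prevalences lie in $[1/e-2c_0,\,1-1/e]$, and their gaps lie in $[c_0^2/(3D),\,3c_0/D]$. Thus the family belongs to $\mathcal F_\kappa$ whenever $\kappa\le\kappa_0=c_0^2/3$.

For $R_{\rm flat}$, take $\theta_\ell=\epsilon v$ at all levels, with $\epsilon=cp/n$ and $v$ uniform on $\mathcal V$. A flat estimate of node $j$ sees only the labels of that node. Lemma 8 with $W=\{j\}$ and $N=1$ gives $R_{\rm flat}\ge cp/n$.

For $R$, put $\epsilon=c_2p/(nG)$ with $c_2$ small, and $r=\lceil2D\sqrt p\,\epsilon/c_0\rceil$. Around each level $\ell_i=1+2ri$, $i\ge0$, define a window by $|\ell-\ell_i|<r$. In that window set
$$a_\ell=1-|\ell-\ell_i|/r,\qquad\theta_\ell=\epsilon a_\ell v_i,$$
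where the $v_i$ are independent and uniform on $\mathcal V$. Outside the windows set $\theta_\ell=0$. Then (19) holds, and at least a quarter of the levels have $a_\ell\ge1/2$.

A window contains at most $\min(D,2r)$ levels, and its thresholds span at most $4\sqrt p\,\epsilon$. Its covering number therefore satisfies
$$N\le C\max\Big\{1,\ \min\Big(D,\ \sqrt p,\ \frac{Dp^{3/2}}{nG}\Big)\Big\}\le CG.$$
The last inequality holds because either $G\ge\min(D,\sqrt p)$ or $G^2\ge Dp^{3/2}/n$. Hence $n\epsilon N\le Cc_2p$.

Apply Lemma 8 to each window, conditionally on the vectors of the other windows. Each level has weight $1/D$, so the Bayes risk is at least $c\epsilon$. This completes the proof of Theorem 1. ∎

**Proof of Theorem 3(b):** On $[\kappa,1-\kappa]$, the threshold $b(\pi)$ is bounded and satisfies
$$|\pi-\pi'|\le|b(\pi)-b(\pi')|\le C|\pi-\pi'|.$$
Let $v$ be uniform on the unit sphere. Put $\epsilon'=c_3\epsilon$ and
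$$a_k=\Big(1-\frac{\operatorname{dist}(j,k)}{\sqrt p\,\epsilon}\Big)_+,\qquad f_k^v(x)=(w+\epsilon'a_kv)\cdot x-|w+\epsilon'a_kv|\,b(\pi_k).$$
The prevalences are exactly $\pi_k$, and the thresholds depend on $v$ only through $w\cdot v$.

Across an edge, the unit normals differ by at most $Cc_3|\pi_k-\pi_l|/\sqrt p$. The normalized thresholds differ by at least $|\pi_k-\pi_l|$. Since $\Omega$ has radius $\sqrt{p+2}$, the family is nested when $c_3$ is small.

For $W=\{k:a_k>0\}$, the numbers $b(\pi_k)$ are covered by $CN_j(\epsilon)/c_3$ intervals of length $\epsilon'$. Lemma 8, applied with $\epsilon'$, proves the result. ∎
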